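\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}

\title{Residuals-Based Decision-Dependent Optimization with Discontinuous Costs and Arbitrary Errors:\\ Minimax Guarantees and the Arithmetic of Past Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Residuals-based methods for decision-dependent contextual optimization build scenarios by adding regression residuals to a point prediction. We ask how well such scenarios can imitate full-information scenarios when the cost has jumps and nothing is known about the error distribution. For regression models that are linear in given features, and for every fixed design, we construct a fit such that, at all covariates and decisions simultaneously, the fraction of scenarios that a hyperplane separates from their full-information counterparts is bounded by a multiple of a Littlewood--Offord small-ball probability of the design. In fixed dimension and at risk levels $\alpha\le 1/n$, we prove that this probability is, up to a constant factor, the minimax error for estimating halfspace probabilities at every design and every decision. It yields a distributionally robust model whose radius contains no unknown feature of the errors, in a setting where least squares can be inconsistent for every Wasserstein radius. The arithmetic of past decisions matters: a cost with $m\le\sqrt n$ thresholds can force an error of order $m/\sqrt n$ if these decisions lie on a fixed grid, whereas randomized decisions give $O(\sqrt{\log(2m)/n})$.
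\end{abstract}

\section{Introduction}

Operating costs often jump when an uncertain quantity crosses a threshold. A retailer pays a penalty if demand exceeds a contracted amount, and a shipper pays for another truck as soon as the previous one is full. The uncertain quantity may itself be irregular. For example, bulk orders produce demand distributions with atoms or narrow clusters. If demand also responds to price, a very small error in the estimated response can carry a whole cluster across a threshold.

Such problems are instances of the decision-dependent contextual stochastic program
\begin{equation}\label{eq:csp}
v^*(x):=\inf_{z\in\Z}\Bigl\{g(z,x):=\E\bigl[c(z,f^*(x,z)+\epsilon)\bigr]\Bigr\},\tag{DD-CSP}
\end{equation}
where $x$ is an observed covariate, $z$ is the decision, and the regression function $f^*$ and the law of the error $\epsilon$ are unknown. Zhu, Yu, and Bayraksan \cite{ZYB} approximate \eqref{eq:csp} by adding the $n$ residuals of a fitted regression to its prediction at $(x,z)$ and placing a Wasserstein ball around the resulting scenarios. Their analysis pairs each scenario with the \emph{full-information} scenario that one would use if $f^*$ were known. The regression error bounds the distance within each pair, and continuity of the cost converts this distance into a bound on the objective.

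When the cost has jumps, that distance is no longer informative. What matters is whether the two scenarios lie on the same side of each threshold. This leads to our question: \emph{with no continuity of the cost and no assumption on the error law, how many full-information scenarios are $n$ residuals worth at a given covariate and decision?}

One might expect that they are worth nothing at an untried decision, because the error law can have features finer than any prescribed regression accuracy. However, the same features make a wrong fit easier to detect. If the errors are spread out on the scale of the prediction error, few scenarios cross a threshold. If they are clustered on that scale, a wrong fit smears the clusters. We show that these two effects can be balanced for all error laws at once, and we determine the resulting error for every design.

\subsection{Related Work}

We first consider residuals-based optimization. The approach originates in \cite{BGM,SD}. Kannan, Bayraksan, and Luedtke developed its theory for sample average approximation (SAA) \cite{KBL1} and distributionally robust optimization (DRO) \cite{KBL2}, and \cite{ZYB} introduced decision dependence. The rates in \cite{KBL1,KBL2,ZYB} require Lipschitz or smooth costs together with bounds on the regression error. Sun and Yu \cite{SY} recently proved consistency of the decision-dependent SAA for several nonparametric learners. Contextual chance constraints have been treated by local reweighting \cite{RP}. When exact samples are available, SAA attains the rate $n^{-1/2}$ for discontinuous costs of finite Vapnik--Chervonenkis (VC) dimension; see \cite{NWG}. This is our full-information benchmark.

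In statistics, the classical expansions of the residual empirical process assume a regular error density \cite{Koul,Mammen,NVK}. Conformal predictive distributions need no density, but they are calibrated on average over an exchangeable test point and not at a chosen decision \cite{APZ}. The idea of fitting a regression by making its residuals look independent of the regressors is due to Manski \cite{Manski}; see also \cite{BW} and the minimum distance estimators in \cite{Koul}. Both of our estimators follow this idea. Our contribution lies in the test functions and in the finite-sample guarantees that they give.

The closest general theory expresses minimax errors through two-point testing problems \cite{DL}. In particular, Juditsky and Nemirovski \cite{JN} construct near-optimal estimates of linear functionals over finite unions of convex compact models, with risks defined by convex programs. Our model is also a union of convex sets, one for each regression function. The union is uncountable, however, and rounding the regression coefficients can change both the law of the data and the target by a constant amount. We evaluate the minimax error explicitly and attain it at all decisions with one regression fit. The answer is a small-ball probability of a random signed sum. Such probabilities, their Fourier analysis, and their dependence on additive structure are the subject of Littlewood--Offord theory \cite{Esseen,TV}. We also use the classical resolvent identity for random walks \cite{Spitzer}.

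We know of no earlier finite-sample bound in Kolmogorov distance for residuals-based conditional distributions that covers all error laws and all fixed designs, and of no earlier characterization of the corresponding minimax error.

\subsection{Contributions}

First, we define a small-ball probability $\rho_\Lambda(x,z)$ that depends only on the design and on a confidence parameter $\Lambda$. We construct a fit for which every hyperplane separates at most a fraction $125\rho_\Lambda(x,z)$ of the scenario pairs (Theorem~\ref{thm:cross}). This gives a DRO model with a finite-sample certificate and an oracle inequality (Theorem~\ref{thm:cert}). Second, we prove a lower bound for every design and decision (Theorem~\ref{thm:lower}), which matches the upper bound in fixed dimension when $\alpha\le1/n$ (Corollary~\ref{cor:minimax}). Third, for costs with $m$ thresholds, we show that a fixed grid of past decisions can require order $m^2$ observations, while order $\log m$ randomized decisions suffice (Section~\ref{sec:many}). Finally, we show that least squares can fail for every Wasserstein radius, and we evaluate the minimax error for price experiments (Section~\ref{sec:ex}).

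Our results are statistical. We do not claim that the fits can be computed efficiently, and we have not optimized constants.

\section{Problem Formulation}

\subsection{Preliminaries and Setting}

Write $w=(x,z)$ with $z\in\Z\subseteq\R^{d_z}$, and let $n\ge2$. We observe $(w^k,y^k)$ with $y^k=f^*(w^k)+\epsilon^k\in\R^{d_y}$ for $k\in[n]:=\{1,\dots,n\}$.

\begin{assumption}\label{ass:model}
The function $f^*$ belongs to $\F:=\{B\psi(\cdot):B\in\R^{d_y\times d}\}$, where $\psi$ is a known feature map into $\R^d$ whose first coordinate is $1$. The design $w^1,\dots,w^n$ is deterministic, and the errors are i.i.d.\ with an arbitrary unknown law $P_\epsilon$.
\end{assumption}

Assumption~\ref{ass:model} is in force throughout. A random design that is independent of the errors is covered by conditioning. The errors need no density and no moments, and the design needs no rank condition. For $f\in\F$, define the scenarios
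\[
Y_f^k(w):=f(w)+y^k-f(w^k),\qquad k\in[n].
\]
The full-information scenarios $Y_{f^*}^k(w)=f^*(w)+\epsilon^k$ are an i.i.d.\ sample from the true conditional law, which we denote by $P_w$. Given a fit $\hat f_n$, let $\hat P_n^{ER}(w)$ be the empirical law of its scenarios, and let
\[
\hat g_n^{ER}(z,x):=\frac1n\sum_{k=1}^n c\bigl(z,Y^k_{\hat f_n}(x,z)\bigr).
\]
These are the nominal distribution and the SAA objective of \cite{ZYB}, without the optional projection onto the support.

We use the following standard results.
\begin{itemize}
\item[(F1)] A class of $[0,1]$-valued functions of pseudo-dimension at most $D$ has, for every probability measure and every $\eta\in(0,1]$, an $\eta$-net in $L^1$ of size at most $e(D+1)(2e/\eta)^D$ \cite{Haussler}. For indicators, pseudo-dimension is VC dimension.
\item[(F2)] Suppose a suitably measurable class of $[0,1]$-valued functions has such nets of logarithmic size $O(D\log(2/\eta))$, uniformly in the measure, where $D\ge1$. Then with probability at least $1-\alpha$, all its averages over $n$ i.i.d.\ points are within $O(\sqrt{(D+\log(1/\alpha))/n})$ of their means. This combines the entropy integral bound with the bounded differences inequality \cite{BLM}.
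\item[(F3)] For an $n\times n$ array $a$, put
\[
D(a):=\sum_k a_{kk}-\frac1n\sum_{k,j}a_{kj},\qquad V(a):=\frac1n\sum_{k,j}a_{kj}^2,\qquad \|a\|_\infty:=\max_{k,j}|a_{kj}|.
\]
If $a^\Pi$ is obtained by permuting the columns uniformly at random, then for $s>0$,
\[
\PP\bigl\{|D(a^\Pi)|>6\sqrt{sV(a)}+6s\|a\|_\infty\bigr\}\le4e^{-s}.
\]
This follows from \cite[Theorem 4.3]{BDR}, restated in \cite[Theorem 1.5]{Albert}.
\item[(F4)] The two error probabilities of any test between laws $P_0$ and $P_1$ sum to at least $1-\mathrm{TV}(P_0,P_1)\ge\frac12(\int\sqrt{dP_0\,dP_1})^2$ \cite[Chapter 2]{Tsybakov}.
\end{itemize}

\paragraph{Notation.} The letters $C,C_0,C_1$ denote universal constants, and $C$ may change between occurrences. The symbol $\asymp$ means equality up to universal factors. Halfspaces may be open or closed, and $d_{\mathcal H}(P,Q):=\sup_H|P(H)-Q(H)|$, with the supremum over halfspaces. For $d_y=1$ this is the Kolmogorov distance. Let $\G:=\{\theta^\top\psi(\cdot):\theta\in\R^d\}$, and write $\delta_k:=\delta(w^k)$ for $\delta\in\G$. Finally, put
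\[
\iota:=\one_{[-1/2,1/2]},\qquad \kappa(t):=(\iota*\iota)(t)=(1-|t|)_+,\qquad \mu(d\omega):=\frac{|\hat\iota(\omega)|^2}{2\pi}\,d\omega=\frac{1-\cos\omega}{\pi\omega^2}\,d\omega,
\]
where $\hat\iota$ is the Fourier transform. Then $\mu$ is a probability measure and $\kappa(t)=\int e^{i\omega t}\mu(d\omega)$.

\subsection{Formulation}

We first define the quantity that governs the error. Given $\Lambda>0$, let $T$ be geometric, with $\PP\{T=j\}=\frac{\Lambda}{n+\Lambda}(\frac n{n+\Lambda})^j$ for $j\ge0$. Let $K_i,J_i$ be uniform on $[n]$ and let $\sigma_i$ be uniform signs. All these auxiliary variables are independent of each other and of the data. For $\delta\in\G$, put
\[
S_\delta:=\sum_{i=1}^T\sigma_i\delta_{K_i},\qquad \Psi_\delta(\omega):=\sum_{k=1}^n(1-\cos\omega\delta_k).
\]
Summing a geometric series gives $\E e^{i\omega S_\delta}=\Lambda/(\Lambda+\Psi_\delta(\omega))$. The \emph{small-ball probability of the design at $w$} is
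\begin{equation}\label{eq:rho}
\rho_\Lambda(w):=\sup_{\delta\in\G:\ \delta(w)=1}\E\kappa(S_\delta)=\sup_{\delta\in\G:\ \delta(w)=1}\int\frac{\Lambda}{\Lambda+\Psi_\delta(\omega)}\,\mu(d\omega).
\end{equation}
Here $\delta$ is a possible regression error, normalized to equal one at $w$. The expectation is a smoothed probability that a random walk with steps $\pm\delta_k$ ends within distance one of its start.

The next lemma compares $\rho_\Lambda$ with the leverage $h(w)$ and with a truncated version of its reciprocal,
\[
\frac1{h(w)}:=\inf_{\delta(w)=1}\sum_k\delta_k^2,\qquad N(w):=\inf_{\delta(w)=1}N_\delta,\quad\text{where } N_\delta:=\sum_k\min\{1,\delta_k^2\}.
\]

\begin{lemma}\label{lem:rho}
For every $w$ and $\Lambda>0$:
\begin{itemize}
\item[(i)] $\rho_\Lambda(w)\le\rho_{s\Lambda}(w)\le s\rho_\Lambda(w)$ for all $s\ge1$;
\item[(ii)] $\rho_\Lambda(w)\ge(1+2n/\Lambda)^{-1/2}$ and $\rho_\Lambda(w)\ge\frac16\min\{1,\sqrt{\Lambda h(w)}\}$;
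\item[(iii)] $\E\kappa(S_\delta)\le\sqrt{2\Lambda/N_\delta}$ for all $\delta\in\G$, and hence $\rho_\Lambda(w)\le\sqrt{2\Lambda/N(w)}$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) holds for the integrand in \eqref{eq:rho}. For $A>0$, the function $(1+A(1-\cos\omega))^{-1}$ is the characteristic function of an integer-valued variable $R_A$. By Fourier inversion, its largest atom is $\PP\{R_A=0\}=(1+2A)^{-1/2}$. Taking $\delta\equiv1$ gives the first bound in (ii). For the second, restrict the integral to $\omega^2\le\min\{1,\Lambda/\sum_k\delta_k^2\}$. On this set $\Psi_\delta\le\Lambda/2$, and the density of $\mu$ exceeds $1/8$.

For (iii), assume $N_\delta>0$ and discard the indices with $\delta_k=0$. Put $b_k=\min\{1,|\delta_k|\}$ and $A_k=N_\delta/(\Lambda b_k^2)$. Then $\Psi_\delta/\Lambda$ is the convex combination of the functions $A_k(1-\cos\omega\delta_k)$ with weights $b_k^2/N_\delta$. Since $\sum_{j\in\mathbb Z}\kappa(j\delta_k)\le1+1/|\delta_k|\le2/b_k$, Jensen's inequality gives
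\[
\E\kappa(S_\delta)\le\max_k\E\kappa(\delta_kR_{A_k})\le\max_k\frac{2}{b_k\sqrt{2A_k}}=\sqrt{2\Lambda/N_\delta}.\qedhere
\]
\end{proof}

Part (iii) is a form of the Kolmogorov--Rogozin inequality \cite{Esseen}. Suppose the design is well spread, in the sense that for some $\beta\in(0,1]$ and every $\delta\in\G$, at least $\beta n$ indices satisfy $\delta_k^2\ge\frac\beta n\sum_j\delta_j^2$. Since $h(w)\ge1/n$, we then have $N(w)\ge\beta^2/h(w)$. For fixed $\beta$, it follows that $\rho_\Lambda(w)$ has order $\min\{1,\sqrt{\Lambda h(w)}\}$, the rate familiar from Gaussian errors. Section~\ref{sec:tests} shows that neither $h$ nor $N$ gives the right order in general.

We next define the fit. For $\delta\in\G$, let
\[
\tilde S_\delta:=\sum_{i=1}^T(\delta_{K_i}-\delta_{J_i}),\qquad G_\delta(t):=\E\kappa(t+\tilde S_\delta),\qquad \chi_{\delta,k}(t):=G_\delta(t-\delta_k)-\frac1n\sum_{l=1}^nG_\delta(t-\delta_l).
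\]
With $\delta\in\G$ and $r\in\R^n$ we associate three arrays:
\begin{equation}\label{eq:arrays}
a^{(1)}_{kj}=\one\{\delta_k\ge0\}\one\{r_j\le0\},\qquad a^{(2)}_{kj}=\chi_{\delta,k}(r_j),\qquad a^{(3)}_{kj}=\chi_{\delta,k}(r_j+\delta_k).
\end{equation}

\begin{definition}
A vector $r\in\R^n$ is \emph{balanced} if, for every $\delta\in\G$ and $t\in\R$, each of the three arrays associated with $\delta$ and $(r_j-t)_{j\in[n]}$ satisfies
\begin{equation}\label{eq:bal}
|D(a)|\le\sqrt{\Lambda V(a)}+\Lambda\bigl(\|a\|_\infty+1/n\bigr).
\end{equation}
A function $f\in\F$ is \emph{admissible} if $\bigl(u^\top(y^k-f(w^k))\bigr)_{k\in[n]}$ is balanced for every $u\in\R^{d_y}$.
\end{definition}

Thus the observed pairing of residuals with design points must resemble a random pairing. For a risk level $\alpha\in(0,1)$, we set
\begin{equation}\label{eq:Lambda}
\Lambda:=C_0\bigl((d+d_y)\log n+\log(1/\alpha)\bigr),
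\end{equation}
where $C_0\ge1$ is fixed in Lemma~\ref{lem:truth}; in particular, $\Lambda\ge1$. We let $\hat f_n$ be any admissible function, and we set $\hat f_n=0$ if there is none. Admissibility is a Borel condition on the data and on $B$, because it is semialgebraic for the first array and closed for the other two. Hence $\hat f_n$ can be chosen universally measurable.

\section{Theoretical Guarantees}

We first compare the scenarios of $\hat f_n$ with the full-information scenarios. We then derive guarantees for decisions and prove the lower bound.

\subsection{Finite Sample Scenario Guarantee}

Two lemmas are needed. The first shows that the true regression function passes all the tests. The tests can be extremely sensitive to $\delta$, so we discretize the arrays instead of the coefficients.

\begin{lemma}\label{lem:truth}
If $C_0$ is a sufficiently large universal constant, then $f^*$ is admissible with probability at least $1-\alpha$.
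\end{lemma}

\begin{proof}
Represent the errors as $\epsilon^k=e^{\Pi(k)}$, where $e^1,\dots,e^n$ are i.i.d.\ and $\Pi$ is an independent uniform permutation. Condition on the $e^j$. Let $\mathcal A$ be the set of all arrays \eqref{eq:arrays} with $r_j=u^\top e^j-t$ and $\delta=\theta^\top\psi$, as $(u,t,\theta)$ varies. We must verify \eqref{eq:bal} for $a^\Pi$, for all $a\in\mathcal A$.

Put $\eta=1/(4n^2)$. We claim that $\mathcal A$ has an $\eta$-net in $\|\cdot\|_\infty$ of logarithmic size at most $C(d+d_y)\log n$. By Sauer's lemma, there are at most $(n+1)^{d+d_y+1}$ arrays of the first type. Every entry of the other two types is a difference of two averages of numbers
\begin{equation}\label{eq:numbers}
G_\delta(u^\top e^j-t+\theta^\top v)=\E\kappa\bigl(u^\top e^j-t+\theta^\top(v+W)\bigr),\qquad W:=\sum_{i=1}^T\bigl(\psi(w^{K_i})-\psi(w^{J_i})\bigr),
\end{equation}
where $v$ has the form $-\psi(w^l)$ or $\psi(w^k)-\psi(w^l)$. There are at most $2n^3$ pairs $(j,v)$. Let $\mathbb M$ be the average, over these pairs, of the laws of $(e^j,v+W)$. It does not depend on $(u,t,\theta)$.

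We have $\kappa(s)=\ell(s+1)-\ell(s)$ for the monotone function $\ell(s)=\min\{1,s_+\}$. Compositions of $\ell$ with affine functions on $\R^{d_y+d}$ have pseudo-dimension at most $d+d_y+1$. By (F1), compositions of $\kappa$ with affine functions therefore have an $\eta/(4n^3)$-net in $L^1(\mathbb M)$ of logarithmic size at most $C(d+d_y)\log n$. Replacing a function by its nearest net element changes each number \eqref{eq:numbers} by at most $\eta/2$, and hence each entry by at most $\eta$. This proves the claim.

Apply (F3) with $s=\Lambda/36$ and take a union bound. If $C_0$ is large enough, then with probability at least $1-\alpha$, every array $b$ in the net satisfies $|D(b^\Pi)|\le\sqrt{\Lambda V(b)}+\Lambda\|b\|_\infty$. A perturbation of size $\eta$ changes $D$, $\sqrt V$, and $\|\cdot\|_\infty$ by at most $2n\eta$, $\sqrt n\,\eta$, and $\eta$, respectively. Since $\eta(2n+\sqrt{\Lambda n}+\Lambda)\le\Lambda/n$, inequality \eqref{eq:bal} follows for every $a^\Pi$.
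\end{proof}

The second lemma is deterministic and is the main step. It says that two different fits can both pass the tests only if neither has a heavy cluster of residuals. For $r\in\R^n$, let $q(r):=\max_t\frac1n\#\{k:|r_k-t|\le1/2\}$.

\begin{lemma}\label{lem:anti}
Let $\delta\in\G$, and suppose that $r$ and $r':=(r_k+\delta_k)_{k\in[n]}$ are both balanced. Then $\max\{q(r),q(r')\}\le40\,G_\delta(0)$.
\end{lemma}

\begin{proof}
Write $G=G_\delta$, $\chi_k=\chi_{\delta,k}$, $\gamma=G(0)$, and $q=\max\{q(r),q(r')\}$. Since $G_{-\delta}=G_\delta$, we may assume $q=q(r)$. After translating both vectors, we may also assume that $qn$ indices satisfy $|r_k|\le1/2$.

Put $\nu(\omega)=\frac1n\sum_ke^{-i\omega\delta_k}$. The characteristic function of $\tilde S_\delta$ is $\Lambda/(\Lambda+\tilde\Psi)$, where
\begin{equation}\label{eq:psit}
\tilde\Psi(\omega):=n\bigl(1-|\nu(\omega)|^2\bigr)=\sum_k|e^{-i\omega\delta_k}-\nu(\omega)|^2=\frac1n\sum_j\Psi_{\delta-\delta_j}(\omega).
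\end{equation}
It is nonnegative, so $0\le G\le\gamma=\int\Lambda/(\Lambda+\tilde\Psi)\,d\mu$, and $|\chi_k|\le\gamma$. Also $\gamma\ge\PP\{T=0\}\ge1/(2n)$.

Let $a$ be the third array associated with $(\delta,r)$, and let $a'$ be the second array associated with $(\delta,r')$. They have the same diagonal. The column sums of $a'$ vanish, because $\sum_k\chi_k\equiv0$. To find those of $a$, condition on the first step of the walk to obtain the resolvent identity
\[
(n+\Lambda)G(t)=\Lambda\kappa(t)+\frac1n\sum_{k,l}G(t+\delta_k-\delta_l).
\]
It gives $\sum_k\chi_k(t+\delta_k)=\Lambda(\kappa(t)-G(t))$. Since $\kappa\ge1/2$ on $[-1/2,1/2]$,
\begin{equation}\label{eq:signal}
D(a')-D(a)=\frac\Lambda n\sum_j\bigl(\kappa(r_j)-G(r_j)\bigr)\ge\Lambda(q/2-\gamma).
\end{equation}

We now bound $V(a)$ and $V(a')$. Define $\zeta_k$ in the same way as $\chi_k$, with $\iota$ in place of $\kappa$. Then $\chi_k=\iota*\zeta_k$, so $\chi_k^2\le\iota*\zeta_k^2$ by Jensen's inequality. For every shift $s$,
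\[
\frac1n\sum_j\chi_k(r_j+s)^2\le\int\zeta_k(t)^2\,\frac1n\sum_j\iota(r_j+s-t)\,dt\le q\|\zeta_k\|_{L^2}^2,
\]
and the same bound holds for $r'$. By Plancherel's identity and \eqref{eq:psit},
\[
\sum_k\|\zeta_k\|_{L^2}^2=\int\frac{\Lambda^2\tilde\Psi}{(\Lambda+\tilde\Psi)^2}\,d\mu\le\Lambda\gamma.
\]
Hence $V(a),V(a')\le q\Lambda\gamma$. By \eqref{eq:bal}, both $|D(a)|$ and $|D(a')|$ are at most $\Lambda(\sqrt{q\gamma}+3\gamma)$. Together with \eqref{eq:signal}, this gives $q\le4\sqrt{q\gamma}+14\gamma$. Therefore $q\le(2+\sqrt{18})^2\gamma\le40\gamma$.
\end{proof}

\begin{theorem}[Finite sample scenario guarantee]\label{thm:cross}
With probability at least $1-\alpha$, simultaneously for all $w$ and all halfspaces $H\subseteq\R^{d_y}$,
\begin{equation}\label{eq:cross}
\frac1n\#\Bigl\{k:\ \one_H\bigl(Y^k_{\hat f_n}(w)\bigr)\ne\one_H\bigl(Y^k_{f^*}(w)\bigr)\Bigr\}\le125\,\rho_\Lambda(w).
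\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:truth}, it suffices to argue on the event that $f^*$, and hence $\hat f_n$, is admissible. If $\Lambda>n$, the claim follows from Lemma~\ref{lem:rho}(ii). So assume $\Lambda\le n$, in which case the same lemma gives $\sqrt{\Lambda/n}\le\sqrt3\,\rho_\Lambda(w)$. By passing to the complement, we may take $H=\{y:u^\top y\le t\}$.

Let $\delta\in\G$ be $u^\top(f^*-\hat f_n)$ minus a median of its values on the design. Then each of the sets $I_\pm:=\{k:\pm\delta_k\ge0\}$ has at least $n/2$ elements. Multiplying $(u,t)$ by a positive number, we may assume $|\delta(w)|\in\{0,1\}$. Put
\[
r_k=u^\top Y_{f^*}^k(w)-t,\qquad r_k'=r_k+\delta_k,\qquad\text{so that}\quad u^\top Y^k_{\hat f_n}(w)-t=r_k'-\delta(w).
\]
The vectors $r$ and $r'$ are translates of the projected residuals of $f^*$ and $\hat f_n$, so both are balanced. We count the crossings of zero from $r_k$ to $r_k'$, and then those from $r_k'$ to $r_k'-\delta(w)$.

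First, let $A_+=\#\{k:r_k\le0<r_k'\}$ and $A_-=\#\{k:r_k'\le0<r_k\}$. With $b_k=\one\{r_k\le0\}-\one\{r_k'\le0\}$, we have $A_\pm=\pm\sum_{k\in I_\pm}b_k$. For arrays of the first type, the right side of \eqref{eq:bal} is at most $3\sqrt{\Lambda n}$. Applying this to $r$ and $r'$ with $\pm\delta$ gives
\[
A_\pm\le\pm\frac{|I_\pm|}n\sum_{k=1}^nb_k+6\sqrt{\Lambda n}.
\]
Divide by $|I_\pm|$ and add the two inequalities. The sums cancel, and we obtain
\[
\frac{A_++A_-}n\le\frac{A_+}{|I_+|}+\frac{A_-}{|I_-|}\le24\sqrt{\Lambda/n}\le42\,\rho_\Lambda(w).
\]

Second, there are no further crossings if $\delta(w)=0$. If $|\delta(w)|=1$, their fraction is at most $q(r')\le40G_\delta(0)$ by Lemma~\ref{lem:anti}. Let $I=I_-$ if $\delta(w)=1$ and $I=I_+$ otherwise. By \eqref{eq:psit}, $\tilde\Psi\ge\frac1{2|I|}\sum_{j\in I}\Psi_{\delta-\delta_j}$. Jensen's inequality then gives
\[
G_\delta(0)=\int\frac{\Lambda\,d\mu}{\Lambda+\tilde\Psi}\le\frac2{|I|}\sum_{j\in I}\E\kappa(S_{\delta-\delta_j}).
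\]
For $j\in I$ we have $|\delta(w)-\delta_j|\ge1$. Dividing $\delta-\delta_j$ by $\delta(w)-\delta_j$ therefore cannot decrease $\E\kappa(S_{\delta-\delta_j})$, and it produces an element of $\G$ that equals one at $w$. Thus $G_\delta(0)\le2\rho_\Lambda(w)$, and the total fraction is at most $122\,\rho_\Lambda(w)$.
\end{proof}

\subsection{Finite Sample Certificate and Solution Guarantee}

To pass from halfspaces to objective values, we make two assumptions on the cost. Neither requires continuity.

\begin{assumption}\label{ass:vc}
The cost takes values in $[0,1]$. The sets $\{(w,e):c(z,f(w)+e)>s\}$, indexed by $(z,f,s)\in\Z\times\F\times\R$, form a suitably measurable class of VC dimension at most $d_c$, where $d_c\ge1$.
\end{assumption}

\begin{assumption}\label{ass:poly}
For each $z\in\Z$ and $s\in\R$, the set $\{y:c(z,y)>s\}$ is a Boolean combination of at most $m(z)$ halfspaces.
\end{assumption}

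In Assumption~\ref{ass:vc}, the index $z$ varies independently of the point $w$. If the condition $c(z,y)>s$ is given by a Boolean formula in $m$ polynomial inequalities of bounded degree in $(z,y,s)$, then $d_c=O((d_z+dd_y)\log(2m))$ \cite{GJ}. Both assumptions hold for the violation indicator of a joint linear chance constraint. They also hold for the value function of a mixed-integer linear recourse problem with right-hand side uncertainty and bounded integer variables, after truncation and rescaling to $[0,1]$.

We use the decision-dependent radius
\[
\xi_n(x,z):=125\,m(z)\rho_\Lambda(x,z)+C_1\sqrt{(d_c+\log(1/\alpha))/n},
\]
where $C_1$ is the constant that (F1) and (F2) give for VC classes. Let $\hat{\mathcal P}_n(x,z)$ be the set of laws $Q$ such that
\[
\sup_s\bigl|Q\{y:c(z,y)>s\}-\hat P_n^{ER}(x,z)\{y:c(z,y)>s\}\bigr|\le\xi_n(x,z),
\]
and consider the model
\begin{equation}\label{eq:dro}
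\hat v_n(x):=\inf_{z\in\Z}\ \sup_{Q\in\hat{\mathcal P}_n(x,z)}\E_{Y\sim Q}[c(z,Y)].
\end{equation}
The radius depends only on the design, the cost, and $\alpha$.

\begin{theorem}[Certificate and oracle inequality]\label{thm:cert}
Suppose Assumptions~\ref{ass:vc} and \ref{ass:poly} hold. With probability at least $1-2\alpha$, we have $P_{(x,z)}\in\hat{\mathcal P}_n(x,z)$ for all $(x,z)$. On this event, for every $x$ and every optimal solution $\hat z_n(x)$ of \eqref{eq:dro},
\[
g(\hat z_n(x),x)\le\hat v_n(x)\le\inf_{z\in\Z}\{g(z,x)+2\xi_n(x,z)\}.
\]
\end{theorem}

\begin{proof}
If a Boolean combination of $m(z)$ halfspaces separates two points, then one of the halfspaces separates them. By Theorem~\ref{thm:cross}, the residuals-based and full-information empirical laws therefore differ by at most $125m(z)\rho_\Lambda(x,z)$ on each set $\{y:c(z,y)>s\}$. Now apply (F1) and (F2) to the sets in Assumption~\ref{ass:vc} with constant $f$. With probability at least $1-\alpha$, the full-information empirical law and $P_{(x,z)}$ differ on these level sets by at most the second term of $\xi_n$, for all $(x,z,s)$. This proves the first claim, and with it the first inequality. Every $Q\in\hat{\mathcal P}_n(x,z)$ is then within $2\xi_n(x,z)$ of $P_{(x,z)}$ on each level set. Integrating over $s\in[0,1]$ gives the second inequality.
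\end{proof}

The event in Theorem~\ref{thm:cert} covers all decisions at once, as is needed for a decision selected from the data. If $z^*(x)$ solves \eqref{eq:csp}, the optimality gap is at most $2\xi_n(x,z^*(x))$, however poorly the data cover the other decisions.

\subsection{Minimax Optimality}

The resolvent that produced the tests also produces a least favorable error law.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix any design, any $w=(x,z)$, and $\alpha<1/16$, and put $\varepsilon=\rho_{\log(1/\alpha)}(w)/32$. There exist a symmetric law $P_\epsilon$, with a bounded density and finite moments of all orders, and two functions $f_0,f_1\in\F$ with the following properties.
\begin{itemize}
\item[(i)] Every estimator of $P_w\{y:y_1>1/2\}$ has error at least $\varepsilon$ with probability greater than $\alpha$, for one of $f^*=f_0$ and $f^*=f_1$.
\item[(ii)] Suppose $\Z\ne\{z\}$. There is a cost with $c(z,y)=\one\{y_1>1/2\}$, equal to a single constant at all other decisions, for which every decision rule satisfies $g(\hat z,x)-v^*(x)\ge\varepsilon$ with probability greater than $\alpha$, for one of $f^*=f_0$ and $f^*=f_1$.
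\end{itemize}
\end{theorem}

\begin{proof}
It suffices to treat $d_y=1$, since further coordinates can be independent standard normal noise. Put $\lambda=\frac14\log(1/\alpha)$, and define the walks with $\lambda$ in place of $\Lambda$. Choose $\delta\in\G$ with $\delta(w)=1$ and $\beta:=\E\kappa(S_\delta)\ge\rho_\lambda(w)/2$. Let $f_0=0$ and $f_1=\delta$.

The function $\varphi(t):=\E\iota(t+S_\delta)$ is even, takes values in $[0,1]$, and decays exponentially. Write $\varphi_k=\varphi(\cdot-\delta_k)$. Plancherel's identity gives
\[
\|\varphi\|_{L^2}^2=\int\frac{\lambda^2\,d\mu}{(\lambda+\Psi_\delta)^2}\le\beta,\qquad \sum_k\|\varphi-\varphi_k\|_{L^2}^2=\int\frac{2\lambda^2\Psi_\delta\,d\mu}{(\lambda+\Psi_\delta)^2}\le2\lambda\beta.
\]
Moreover, $\int_{-1/2}^{1/2}\varphi=\beta$, so $\int_{-1/2}^{1/2}\varphi^2\ge\beta^2$. Let $P_\epsilon$ have the density
\[
p=\frac{\varphi^2}{2\beta}+\tau p_\sigma,\qquad \tau:=1-\frac{\|\varphi\|_{L^2}^2}{2\beta}\in[1/2,1],
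\]
where $p_\sigma$ is the $N(0,\sigma^2)$ density. The values of $P_w\{y:y>1/2\}$ under $f_1$ and $f_0$ differ by
\begin{equation}\label{eq:gap}
\int_{-1/2}^{1/2}p\ge\beta/2\ge\rho_\lambda(w)/4\ge2\varepsilon,
\end{equation}
where the last step uses Lemma~\ref{lem:rho}(i).

We next show that the two models are hard to distinguish. Put $s_k=\|\varphi-\varphi_k\|_{L^2}^2/(4\beta)$. Then $\sum_ks_k\le\lambda/2$, and $s_k\le1/2$ because $\varphi\ge0$. By the Cauchy--Schwarz inequality in $\R^2$,
\[
\int\sqrt{p(t)p(t-\delta_k)}\,dt\ge\frac1{2\beta}\int\varphi\varphi_k+\tau e^{-\delta_k^2/(8\sigma^2)}\longrightarrow1-s_k\qquad(\sigma\to\infty).
\]
Since $1-s\ge4^{-s}$ on $[0,1/2]$, we have $\prod_k(1-s_k)\ge2^{-\lambda}>e^{-\lambda}$. For large $\sigma$, the Hellinger affinity of the two laws of the data is thus at least $e^{-\lambda}$. By (F4), the error probabilities of any test sum to at least $\frac12e^{-2\lambda}=\frac12\sqrt\alpha>2\alpha$.

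By \eqref{eq:gap}, an estimate with error less than $\varepsilon$ identifies the model, which proves (i). For (ii), let the constant cost be the midpoint of the two values of $P_w\{y:y>1/2\}$. A decision with optimality gap less than $\varepsilon$ then also identifies the model.
\end{proof}

Let $\mathcal R_\alpha(w)$ be the infimum of all $\xi$ for which some estimator $\hat P$ satisfies $\PP\{d_{\mathcal H}(\hat P,P_w)>\xi\}\le\alpha$ for every $f^*\in\F$ and every $P_\epsilon$. The estimator need not be based on residuals, and it may be tailored to $w$.

\begin{corollary}[Minimax error]\label{cor:minimax}
With probability at least $1-2\alpha$,
\begin{equation}\label{eq:dkw}
d_{\mathcal H}\bigl(\hat P_n^{ER}(w),P_w\bigr)\le C\rho_\Lambda(w)\qquad\text{for all }w.
\end{equation}
If $n\ge17$ and $\alpha\le1/n$, then for every design and every $w$,
\[
\tfrac1{32}\,\rho_{\log(1/\alpha)}(w)\le\mathcal R_\alpha(w)\le C(d+d_y)\,\rho_{\log(1/\alpha)}(w).
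\]
\end{corollary}

\begin{proof}
Halfspaces have VC dimension $d_y+1$. By (F1), (F2), and Lemma~\ref{lem:rho}(ii), with probability at least $1-\alpha$ the full-information empirical law is within $C\min\{1,\sqrt{\Lambda/n}\}\le C\rho_\Lambda(w)$ of $P_w$ in $d_{\mathcal H}$, for all $w$. Adding \eqref{eq:cross} gives \eqref{eq:dkw}. Apply this at level $\alpha/2$. For $\alpha\le1/n$, the corresponding $\Lambda$ is at most $C(d+d_y)\log(1/\alpha)$, so Lemma~\ref{lem:rho}(i) gives the upper bound. The lower bound is Theorem~\ref{thm:lower}(i).
\end{proof}

This answers our question. An exact sample of size $n'$ has error of order $\sqrt{\log(1/\alpha)/n'}$ in fixed dimension. The data are therefore worth
\[
\log(1/\alpha)\big/\rho_{\log(1/\alpha)}(w)^2
\]
full-information scenarios at $w$, up to a constant, whenever the minimax error is small. The range $\alpha\le1/n$ includes the usual summable risk levels, such as $\alpha_n=n^{-2}$. For larger $\alpha<1/16$, the same proof leaves at most an additional factor $\log n$.

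\section{Costs with Many Thresholds}\label{sec:many}

The radius in Theorem~\ref{thm:cert} is linear in the number of halfspaces, which can be large under integer recourse. The full-information error depends on this number only logarithmically. We now show that the loss is unavoidable for some designs and absent for others.

\subsection{Decisions on a Grid}

Suppose there is no covariate, $d_y=1$, and $\psi(z)=(1,z)$. Consider the cost
\begin{equation}\label{eq:truck}
c_m(y):=\one\bigl\{y\in(0,1)\cup(1,2)\cup\dots\cup(m-1,m)\bigr\},
\end{equation}
which charges for a partly filled truck in a fleet of size $m$. It involves $2m$ halfspaces and has $d_c=O(\log(2m))$.

\begin{proposition}\label{prop:grid}
Suppose all past decisions lie in $\{0,1/L,\dots,1\}$ for an integer $L\ge1$, and let $z=(i+\frac12)/L$ with $i\in\{0,\dots,L-1\}$. For every estimator of $\E c_m(f^*(z)+\epsilon)$, there is a model under which its error is at least $\frac1{10}\min\{1,m/(L\sqrt n)\}$ with probability at least $1/4$.
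\end{proposition}

\begin{proof}
Let $\sigma=L\sqrt n$, and let $\epsilon$ be an $N(0,\sigma^2)$ variable rounded to the nearest integer. Compare $f_0=0$ with $f_1(z')=Lz'$. Both are integer-valued on the design, so in both models the data are rounded Gaussian observations. The Kullback--Leibler divergence is therefore at most $nL^2/(2\sigma^2)=1/2$. By Pinsker's inequality and (F4), every test errs with probability at least $1/4$ in one of the models.

Under $f_0$ the expected cost at $z$ is zero. Under $f_1$ it equals $\PP\{0\le i+\epsilon\le m-1\}$. This is the standard normal measure of an interval of length $m/\sigma$ whose left endpoint lies in $[-1,0]$, so it is at least $\frac15\min\{1,m/\sigma\}$. An estimate with error less than half this amount identifies the model.
\end{proof}

\subsection{Randomized Decisions}

The obstruction disappears if the design is drawn from a continuous distribution. The following assumption is most natural when there is no covariate and the decision maker randomizes past decisions deliberately.

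\begin{assumption}\label{ass:rand}
The features are $\psi(w)=(1,w)$ with $w\in U:=[0,1]^{d-1}$. The design points are i.i.d., independent of the errors, and have a known density $p_W\ge\beta>0$ on $U$.
\end{assumption}

For $f\in\F$ and $v\in\R^{d_y}$, let $\Phi_f(z,v):=\frac1n\sum_kc(z,v+y^k-f(w^k))$, and define
\[
\Gamma(f):=\sup_{A,z,f'}\left|\frac1n\sum_{k=1}^n\frac{\one_A(w^k)}{p_W(w^k)}\,c\bigl(z,f'(w^k)+y^k-f(w^k)\bigr)-\int_A\Phi_f(z,f'(w))\,dw\right|.
\]
The supremum is over axis-parallel boxes $A\subseteq U$, decisions $z\in\Z$, and $f'\in\F$, with $z$ held fixed in the integral. In this subsection, $\hat f_n$ denotes any function with $\Gamma(\hat f_n)\le\inf_\F\Gamma+1/n$.

\begin{theorem}[Randomized designs]\label{thm:rand}
Suppose Assumptions~\ref{ass:vc} and \ref{ass:rand} hold. For every error law, with probability at least $1-\alpha$,
\[
\sup_{(x,z)\in U,\ z\in\Z}\bigl|\hat g_n^{ER}(z,x)-g(z,x)\bigr|\le\frac{Cd}\beta\sqrt{\frac{d_c+d+\log(1/\alpha)}n}.
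\]
\end{theorem}

\begin{proof}
Let $\Phi(z,v)=\E c(z,v+\epsilon)$ and $\eta=C\beta^{-1}\sqrt{(d_c+d+\log(1/\alpha))/n}\ge1/n$. Boxes have VC dimension at most $2d$. Taking products of the nets in (F1), we can apply (F2) to the functions $\beta\one_A(w)\one\{c(z,f'(w)+e)>s\}/p_W(w)$, and also to the indicators alone. After integrating over $s$, we find that with probability at least $1-\alpha$, we have $\sup|\Phi_{f^*}-\Phi|\le\eta$ and
\begin{equation}\label{eq:unif}
\sup_{A,z,f'}\left|\frac1n\sum_k\frac{\one_A(w^k)}{p_W(w^k)}\,c(z,f'(w^k)+\epsilon^k)-\int_A\Phi(z,f'(w))\,dw\right|\le\eta.
\end{equation}
On this event $\Gamma(f^*)\le2\eta$, so $\Gamma(\hat f_n)\le3\eta$.

Write $\Delta(w)=f^*(w)-\hat f_n(w)=\Delta_0+\Delta_1w$ and $\hat\Phi=\Phi_{\hat f_n}$. Fix $z$ and omit it from the notation. Applying \eqref{eq:unif} to $f'+\Delta$ gives
\begin{equation}\label{eq:star}
\left|\int_A\bigl[\Phi(f'(w)+\Delta(w))-\hat\Phi(f'(w))\bigr]\,dw\right|\le4\eta\qquad\text{for all }A\text{ and }f'.
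\end{equation}
The choice $f'=v-\Delta$ shows that $\mathrm{vol}(A)\Phi(v)$ is within $4\eta$ of $\int_A\hat\Phi(v-\Delta(w))\,dw$. Let $\|t\|_1\le1/2$ and take $A=U\cap(U-t)$, which has volume at least $1/2$. The last integral is unchanged when $(A,v)$ is replaced by $(A+t,v+\Delta_1t)$. Therefore
\begin{equation}\label{eq:shift}
|\Phi(v+\Delta_1t)-\Phi(v)|\le16\eta\qquad\text{for all }v\in\R^{d_y}\text{ and }\|t\|_1\le1/2.
\end{equation}

Finally, let $w_0=(x,z)\in U$, and use \eqref{eq:star} with $A=U$ and $f'\equiv\hat f_n(w_0)$. It shows that $\hat g_n^{ER}(z,x)=\hat\Phi(\hat f_n(w_0))$ is within $4\eta$ of
\[
\int_U\Phi\bigl(f^*(w_0)+\Delta_1(w-w_0)\bigr)\,dw.
\]
Since $\|w-w_0\|_1\le d$, applying \eqref{eq:shift} $2d$ times shows that the integrand is within $32d\eta$ of $\Phi(f^*(w_0))=g(z,x)$.
\end{proof}

Theorem~\ref{thm:rand} does not need Assumption~\ref{ass:poly}, so the cost may also jump across curved surfaces. For fixed $d$ and $\beta$, it gives the order of the full-information VC bound with no logarithmic loss. For the cost \eqref{eq:truck}, a fixed small error requires order $m^2/L^2$ observations on a grid, while $O(\log(2m))$ uniformly randomized decisions suffice.

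\section{Examples}\label{sec:ex}

Both examples have no covariate, $d_y=1$, and $\psi(z)=(1,z)$.

\subsection{Comparison with Least Squares and Wasserstein Balls}

We first show that enlarging the ambiguity set cannot compensate for an unsuitable fit. Let $\Z=\{-1,0,1\}$, and let $n$ be even, with half of the observations at each of $z=\pm1$. Let $f^*=0$, let $\epsilon$ be uniform on $\{-1,0,1\}$, and put $c(0,y)=\one\{y>0\}$ and $c(\pm1,y)=2/5$. The optimal decision is $z=0$, with cost $1/3$.

\begin{proposition}
In this example, every DRO model whose ambiguity set contains the nominal distribution built from least squares residuals has optimality gap $1/15$ with probability tending to one. Model \eqref{eq:dro} with $\alpha=n^{-2}$ selects the optimal decision with probability at least $1-2n^{-2}$ for all large $n$.
\end{proposition}

\begin{proof}
The least squares scenarios at $z=0$ are $\epsilon^k-\hat bz^k$, where $\hat b=\frac1n\sum_kz^k\epsilon^k$. By the central limit theorem, $0<|\hat b|<1$ with probability tending to one. A scenario is then positive exactly when $\epsilon^k=1$, or when $\epsilon^k=0$ and $\hat bz^k<0$. The nominal cost of $z=0$ thus converges in probability to $1/2>2/5$. Its worst-case cost is no smaller, which proves the first claim.

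If $\delta(0)=1$, then $\max\{\delta(1),\delta(-1)\}\ge1$, so $N(0)\ge n/2$. Lemma~\ref{lem:rho}(iii) gives $\xi_n(0)=O(\sqrt{\log n/n})$. By Theorem~\ref{thm:cert}, the optimality gap is then less than $1/15$ for large $n$, with the stated probability, and so it is zero.
\end{proof}

The first claim covers Wasserstein balls of every order and every radius, including radii chosen from the data. Projecting the scenarios onto $[-1,1]$ does not affect it. The cost is discontinuous, so the example lies outside the assumptions of \cite{ZYB}.

\subsection{Price Experiments}\label{sec:tests}

Let $z$ be the deviation from a customary price. Suppose that $M\le n/2$ observations are split equally among $s\in\{1,2,3\}$ test deviations $p_1,\dots,p_s$, which are linearly independent over the rationals. The other observations are at $z=0$. The seller wants to evaluate a small price change.

\begin{proposition}\label{prop:tests}
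Let $1\le\Lambda\le M/2$. There is a $z_0>0$, depending on the design and on $\Lambda$, such that for $0<|z|<z_0$,
\[
\rho_\Lambda(z)\asymp\sqrt{\Lambda/n}+\begin{cases}\sqrt{\Lambda/M},&s=1,\\ (\Lambda/M)\log(M/\Lambda),&s=2,\\ \Lambda/M,&s=3.\end{cases}
\]
\end{proposition}

\begin{proof}
Let $R=\sum_{i=1}^T\sigma_iz^{K_i}$. By rational independence, $R=0$ exactly when the signed number of occurrences of each $p_j$ is zero. Fourier inversion on $\mathbb Z^s$ gives
\[
\PP\{R=0\}=\frac1{(2\pi)^s}\int_{[-\pi,\pi]^s}\frac{\Lambda\,d\omega}{\Lambda+\frac Ms\sum_{j=1}^s(1-\cos\omega_j)}\asymp\int_0^1\frac{t^{s-1}\,dt}{1+(M/\Lambda)t^2}.
\]
This has the order displayed in the three cases. The lower bound follows from the choice $\delta(z')=z'/z$ and from Lemma~\ref{lem:rho}(ii).

For the upper bound, let $\delta(z')=\theta_0+\theta_1z'$ satisfy $\delta(z)=1$. If $|\theta_0|\ge1/2$, then $N_\delta\ge n/8$, and Lemma~\ref{lem:rho}(iii) gives $\E\kappa(S_\delta)\le4\sqrt{\Lambda/n}$. Otherwise $|\theta_1|\ge1/(2|z|)$. Replace the steps at the customary price by zero. This decreases $\Psi_\delta$, so it cannot decrease $\E\kappa(S_\delta)$. The resulting sum differs from $\theta_1R$ by at most $T/2$. Hence
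\[
\E\kappa(S_\delta)\le\PP\{|R|\le|z|(2+T)\}.
\]
The right side does not depend on $\delta$ and decreases to $\PP\{R=0\}$ as $|z|\downarrow0$.
\end{proof}

By Corollary~\ref{cor:minimax}, these are the minimax errors when $\Lambda=\log(1/\alpha)\ge\log n$. With one test price, the full-information rate requires experimenting on a constant fraction of the observations. With three incommensurate test prices, $M\asymp\sqrt{n\Lambda}$ experiments suffice. The three cases reflect P\'olya's theorem that simple random walk is recurrent in dimensions one and two and transient in dimension three. In all three cases $h(z)\asymp1/n$ and $N(z)\asymp M$ for small $z\ne0$, so neither quantity detects the difference.

\section{Conclusion and Future Work}

With a suitable regression fit, residuals-based scenarios remain reliable for discontinuous costs under every error law. Their minimax accuracy for threshold events is a Littlewood--Offord probability of the design, and this probability supplies a decision-dependent radius with a finite-sample certificate. For costs with many thresholds, randomizing past decisions can reduce the required sample size exponentially compared with a fixed grid.

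Several questions remain open. The most practical is whether an admissible fit can be found efficiently. Our bounds do not determine the sharp dependence on the dimensions, or whether the term $\log n$ in \eqref{eq:Lambda} is needed at fixed risk levels. The permutation argument also requires homoscedastic errors and a design that does not react to them, so heteroscedastic models and adaptively chosen decisions call for different tests.

\end{document}
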